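# A short proof of stable recovery of piecewise smooth functions from nonuniform Fourier samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adcock, Gataric and Hansen showed that the bandwidth needed to reconstruct a function stably in a space of piecewise smooth functions is controlled by two inverse-inequality constants of that space. Their main result bounds the gap between the space and the step functions on a uniform grid. We prove this bound in a few lines, for grids of any width and position. Averaging over the position of the grid then gives an explicit sufficient bandwidth. This recovers the linear scaling for splines and the quadratic scaling for piecewise polynomials of growing degree.

## 1 Introduction

Imaging devices often deliver values of a Fourier transform at irregularly spaced frequencies. Nonuniform generalized sampling (NUGS) [1] fits such data by weighted least squares in a finite-dimensional space $\mathrm T$ chosen by the user. For a function with jumps, piecewise polynomials are a natural choice. One then needs to know how large the bandwidth of the samples must be for the fit to be stable.

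Adcock, Gataric and Hansen [2] answered this in terms of two constants, $\gamma$ and $\zeta$, which bound the derivative and the maximum of an element of $\mathrm T$ on each of its smooth pieces. The statement they identify as their main result, [2, Lemma 2], bounds the gap between $\mathrm T$ and a space of step functions. Its proof locates the grid cell containing each jump, splits that cell in two, decomposes the variance over the two parts, and estimates the three resulting terms. To reach stability, they combine it with a lemma comparing the Fourier tails of two spaces and with a tail estimate for step functions from [1].

In this paper we shorten both stages. For the gap, we approximate by zero on every cell that contains a jump. Each smooth piece can then be treated alone, and the proof reduces to one inequality (Theorem 2). That inequality does not depend on where the grid is placed, and its average over all placements is already a bound on the Fourier tail (Corollary 1). Thus neither the comparison lemma nor the tail estimate for step functions is needed. The only tools are Poincaré's inequality and Plancherel's theorem.

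## 2 Nonuniform generalized sampling

Let $\mathrm H=\mathrm L^2(0,1)$. Its elements are extended by zero to $\mathbb R$, and $\hat f(\omega)=\int_{\mathbb R} f(x)e^{-2\pi i\omega x}\,dx$. We write $\|\cdot\|$, $\|\cdot\|_I$ and $\|\cdot\|_{\infty,I}$ for the norms of $\mathrm L^2(\mathbb R)$, $\mathrm L^2(I)$ and $\mathrm L^\infty(I)$. All our estimates have explicit constants, so we fix one nonzero finite-dimensional space $\mathrm T\subseteq\mathrm H$ and one set of frequencies $\Omega=\{\omega_1<\dots<\omega_N\}$. The results apply term by term to the sequences $\mathrm T_M$ and $\Omega_N$ of [2].

Given weights $\mu_n>0$, the NUGS reconstruction of $f\in\mathrm H$ is

$$
\tilde f=\operatorname*{argmin}_{g\in\mathrm T}|f-g|_\Omega,\qquad\text{where}\quad |f|_\Omega^2=\sum_{n=1}^N\mu_n|\hat f(\omega_n)|^2 .
$$

Let $C_1$ be the infimum of $|f|_\Omega^2$ over unit vectors of $\mathrm T$, let $C_2$ be its supremum over unit vectors of $\mathrm H$, and put $C(\Omega,\mathrm T)=\sqrt{C_2/C_1}$. This is the constant to be bounded. Its significance comes from [1, Theorem 3.3]: if $C_1>0$, then $\tilde f$ is unique and

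$$
\|\tilde f\|\le C(\Omega,\mathrm T)\|f\|,\qquad \|f-\tilde f\|\le C(\Omega,\mathrm T)\inf_{g\in\mathrm T}\|f-g\| .
$$

*Remark 1.* For uniform samples, the quadratic scaling for polynomials and piecewise polynomials goes back to [9, 4], and its necessity for polynomials to [5]. Adcock, Gataric and Romero [3] later transferred such rates between sampling sets in any dimension, taking the uniform estimates as input. The NUGS framework is also the subject of the thesis [7]. We know of no earlier simplification of the proof in [2]. The devices used here are not new in themselves. Bounding the error near a singularity by a supremum times a measure is standard in approximation theory. The shift-average identity (5) is the piecewise constant case of a formula of Blu and Unser [6], and we prove it directly.

## 3 A sufficient bandwidth for stability and quasi-optimality

We use Poincaré's inequality in its sharp form. If $I$ is a bounded interval and $u\in\mathrm H^1(I)$ has mean $u_I$, then

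$$
\|u-u_I\|_I\le\frac{|I|}{\pi}\|u'\|_I. \tag{1}
$$

On $(0,\pi)$ this follows from $\int u'\sin nx\,dx=-n\int u\cos nx\,dx$ and Parseval's identity. Scaling gives the general case.

**Definition 1** ([1]). Let $K>1/2$ and $0<\delta<1$, and set $\omega_0=\omega_N-2K$ and $\omega_{N+1}=\omega_1+2K$. The set $\Omega$ is *$(K,\delta)$-dense* if $\Omega\subseteq[-K,K]$ and $\omega_{n+1}-\omega_n\le\delta$ for $n=0,\dots,N$.

For such a set we always take $\mu_n=\frac12(\omega_{n+1}-\omega_{n-1})$. The Fourier tail of $\mathrm T$ is measured by the *$z$-residual*

$$
E(\mathrm T,z)=\sup\{\|\hat f\|_{\mathbb R\setminus(-z,z)}: f\in\mathrm T,\ \|f\|=1\},\qquad z>0 .
$$

The following known criterion is quoted without proof in [2]. It plays no part in the gap estimate. We include its proof, which is Gröchenig's argument [8] as adapted in [1], so that the route to stability is complete.

**Theorem 1** ([1]). *Let $\Omega$ be $(K,\delta)$-dense and $0<\epsilon<1-\delta$. If $E(\mathrm T,K-\frac12)^2\le\epsilon(2-\epsilon)$, then*

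$$
C(\Omega,\mathrm T)\le\frac{1+\delta}{1-\epsilon-\delta}. \tag{2}
$$

*Proof.* For a unit vector $f\in\mathrm H$, put $F(\omega)=e^{\pi i\omega}\hat f(\omega)$. Then $\|F\|=1$ and $\|F'\|=2\pi\|(x-\frac12)f\|\le\pi$. Let $\chi=F(\omega_n)$ on $V_n=[\frac{\omega_{n-1}+\omega_n}2,\frac{\omega_n+\omega_{n+1}}2)$, and let $V=\bigcup_{n=1}^N V_n$. Then $\|\chi\|_V=|f|_\Omega$. Since $\omega_0\le -K$ and $\omega_{N+1}\ge K$, the interval $V$ contains $(-K+\frac12,K-\frac12)$.

The point $\omega_n$ divides $V_n$ into two intervals of length at most $\delta/2$. For each of them, apply (1) to the odd extension of $F-F(\omega_n)$ about $\omega_n$. Summing squares gives $\|F-\chi\|_V\le(\delta/\pi)\|F'\|\le\delta$. Hence $|f|_\Omega\le1+\delta$. If $f\in\mathrm T$, the hypothesis gives $\|F\|_V\ge1-\epsilon$, and so $|f|_\Omega\ge1-\epsilon-\delta$. ∎

We turn to the main result. Fix nodes $0=w_0<w_1<\dots<w_{k+1}=1$, and call the intervals $J_j=(w_j,w_{j+1})$ *pieces*. From now on, assume that every $f\in\mathrm T$ belongs to $\mathrm H^1$ on each piece. Let $\gamma$ and $\zeta$ be the least constants such that

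$$
\|f'\|_J\le\gamma\|f\|_J,\qquad \|f\|_{\infty,J}\le\zeta\|f\|_J
$$

for all $f\in\mathrm T$ and all pieces $J$. These are the constants $\gamma_M$ and $\zeta_M$ of [2].

**Definition 2.** For $h>0$ and $s\in\mathbb R$, the *cells* of the grid $s+h\mathbb Z$ are the intervals $(s+lh,s+(l+1)h)$, $l\in\mathbb Z$. Let $\mathcal Q_{h,s}$ be the orthogonal projection of $\mathrm L^2(\mathbb R)$ onto the functions that are constant on each cell. For $L\in\mathbb N$, let $\mathrm S_L$ consist of the functions in $\mathrm H$ that are constant on each cell of $L^{-1}\mathbb Z$. The *gap* between $\mathrm S_L$ and $\mathrm T$ is

$$
G(\mathrm S_L,\mathrm T)=\sup\{\|f-\mathcal Q_{1/L,0}f\|: f\in\mathrm T,\ \|f\|=1\}.
$$

This agrees with the definition in [2], because $\mathcal Q_{1/L,0}$ acts on $\mathrm H$ as the orthogonal projection onto $\mathrm S_L$.

**Theorem 2.** *For all $h>0$, $s\in\mathbb R$ and $f\in\mathrm T$,*

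$$
\|f-\mathcal Q_{h,s}f\|^2\le\Big(\frac{\gamma^2h^2}{\pi^2}+2\zeta^2h\Big)\|f\|^2, \tag{3}
$$

*and the term $2\zeta^2h$ may be omitted if all the nodes are grid points. In particular, for every $L\in\mathbb N$,*

$$
G(\mathrm S_L,\mathrm T)\le\sqrt{\frac{\gamma^2}{(\pi L)^2}+\frac{2\zeta^2}{L}},\qquad\text{and}\qquad G(\mathrm S_L,\mathrm T)\le\frac{\gamma}{\pi L}\quad\text{if }k=0 .
$$

*Proof.* Let $g$ equal the mean of $f$ on each cell contained in a piece, and zero on all other cells. Up to finitely many points, a piece $J$ consists of whole cells and a remainder $R$ lying within distance $h$ of its two endpoints. Thus $|R|\le2h$, and $g=0$ on $R$. Applying (1) on the whole cells gives

$$
\|f-g\|_J^2\le\frac{h^2}{\pi^2}\|f'\|_J^2+|R|\,\|f\|_{\infty,J}^2\le\Big(\frac{\gamma^2h^2}{\pi^2}+2\zeta^2h\Big)\|f\|_J^2 .
$$

Both $f$ and $g$ vanish outside $[0,1]$, and $\|f-\mathcal Q_{h,s}f\|\le\|f-g\|$, so summing over the pieces proves (3). If all the nodes are grid points, then $|R|=0$. For the gap bounds, take $h=1/L$ and $s=0$. ∎

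Theorem 2 contains both assertions of [2, Lemma 2], which has $4\zeta^2/L$ in place of $2\zeta^2/L$ and assumes $L^{-1}\le\eta:=\min_j|J_j|$. The better constant is incidental, since the longer calculation in [2] can also be tightened. What we use next is that (3) holds for every shift $s$.

**Corollary 1.** *For every $z>0$,*

$$
E(\mathrm T,z)^2\le\frac{\gamma^2}{2\pi^2z^2}+\frac{2\zeta^2}{z}. \tag{4}
$$

*Proof.* Let $f\in\mathrm T$ be a unit vector and put $m(x)=h^{-1}\int_x^{x+h}f$. The values of $\mathcal Q_{h,s}f$ are the cell means $m(s+lh)$. Hence $\|\mathcal Q_{h,s}f\|^2=h\sum_l|m(s+lh)|^2$, whose average over $s\in(0,h)$ is $\|m\|^2$. Also $|\hat m(\omega)|=|\hat f(\omega)|\,|\sin(\pi h\omega)/(\pi h\omega)|$. By the theorems of Pythagoras and Plancherel,

$$
\frac1h\int_0^h\|f-\mathcal Q_{h,s}f\|^2\,ds=\|f\|^2-\|m\|^2=\int_{\mathbb R}\Big(1-\frac{\sin^2(\pi h\omega)}{(\pi h\omega)^2}\Big)|\hat f(\omega)|^2\,d\omega. \tag{5}
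$$

Take $h=1/(2z)$. The factor in parentheses is nonnegative everywhere, and is at least $1-4/\pi^2>\frac12$ for $|\omega|\ge z$. So $\|\hat f\|^2_{\mathbb R\setminus(-z,z)}$ is at most twice the right-hand side of (3), which gives (4). ∎

**Corollary 2.** *Let $\Omega$ be $(K,\delta)$-dense, let $0<\epsilon<1-\delta$, and put $\theta=\epsilon(2-\epsilon)$. Then the stability bound (2) holds whenever*

$$
K\ge\frac12+\max\Big\{\frac{\gamma}{\pi\sqrt\theta},\ \frac{4\zeta^2}{\theta}\Big\}. \tag{6}
$$

*Proof.* For $z=K-\frac12$, each term on the right of (4) is at most $\theta/2$. Apply Theorem 1. ∎

*Remark 2.* When $k=0$, the bandwidth can be expressed through $\gamma$ alone, as in [2]. Indeed, for $x,y$ in any piece $J$ we have $|f(x)|^2\le|f(y)|^2+2\|f\|_J\|f'\|_J$. Averaging over $y$ gives $\zeta^2\le\eta^{-1}+2\gamma$, and $\eta=1$ if $k=0$.

## 4 Examples

We finish by evaluating (6) for the spaces treated in [2]. Throughout, $\Omega$ and $\theta\in(0,1)$ are as in Corollary 2.

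**Trigonometric polynomials.** Let $\mathrm T$ be spanned by $e^{2\pi inx}$, $|n|\le M$, with $k=0$. Parseval's identity gives $\gamma\le2\pi M$, and the Cauchy–Schwarz inequality gives $\zeta^2\le2M+1$. Hence (2) holds under the linear condition

$$
K\ge\frac12+\frac{4(2M+1)}{\theta}.
$$

**Algebraic polynomials.** On $[-1,1]$ the Legendre polynomials satisfy the classical relations $|P_n|\le1$, $\int P_n^2=2/(2n+1)$ and $\int (P_n')^2=[P_nP_n']_{-1}^1=n(n+1)$. Their orthonormal versions $q_n$ on an interval $J$ therefore satisfy

$$
\sum_{n=0}^M\|q_n\|_{\infty,J}^2\le\sum_{n=0}^M\frac{2n+1}{|J|}=\frac{(M+1)^2}{|J|},
$$

$$
\sum_{n=0}^M\|q_n'\|_J^2=\sum_{n=0}^M\frac{2n(n+1)(2n+1)}{|J|^2}=\frac{M(M+1)^2(M+2)}{|J|^2}\le\frac{(M+1)^4}{|J|^2}.
$$

Expanding a polynomial $p$ of degree at most $M$ in this basis and using the Cauchy–Schwarz inequality, we get

$$
\|p\|_{\infty,J}^2\le\frac{(M+1)^2}{|J|}\|p\|_J^2,\qquad \|p'\|_J\le\frac{(M+1)^2}{|J|}\|p\|_J. \tag{7}
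$$

For the space of such polynomials on $(0,1)$, both $\gamma$ and $\zeta^2$ are thus at most $(M+1)^2$. So (2) holds under the quadratic condition $K\ge\frac12+4(M+1)^2/\theta$.

**Piecewise algebraic polynomials.** Suppose that the elements of $\mathrm T$ are polynomials of degree at most $M_j$ on $J_j$. By (7), both $\gamma$ and $\zeta^2$ are at most $\max_j(M_j+1)^2/|J_j|$. Hence (2) holds if

$$
K\ge\frac12+\frac4\theta\,\max_{0\le j\le k}\frac{(M_j+1)^2}{w_{j+1}-w_j}.
$$

With the nodes fixed, this bandwidth is quadratic in the largest degree. With the degrees fixed, it is linear in $1/\eta$, and so linear in the number of pieces when the nodes are quasi-uniform. Smoothness constraints at the nodes cannot increase $\gamma$ or $\zeta$, so the same condition covers splines.
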